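# A factor $1/\chi$ approximation algorithm and a tight hardness bound for multistage stochastic packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much approximability a polynomially solvable packing problem can lose when its weights are revealed along a scenario tree. To every tree we attach a number $\chi$, defined by a short recursion. If the deterministic problem is polynomially solvable, its stochastic extension on an explicitly given tree has a factor $1/\chi$ approximation algorithm. For every fixed tree with at least two scenarios, any larger constant factor is $\mathcal{NP}$-hard to achieve, already for matching in hypergraphs whose deterministic linear programming relaxation is integral. With $N$ scenarios, $\chi\leqslant 1+\frac12\log_2N$ for any number of stages, with equality for complete binary trees. The number $\chi$ is also the exact worst-case gap of the scenario-wise convex relaxation.

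Under the Unique Games Conjecture, we further show that two-stage stochastic matching in bipartite graphs is $\mathcal{NP}$-hard to approximate within any constant factor above $\frac45$. This factor is achievable when the second-stage edges of positive weight in each scenario are disjoint.

*Keywords:* Stochastic programming; Approximation algorithms; Hardness of approximation; Scenario trees; Matching

## 1. Introduction

Let $E$ be a finite set, and let $\mathcal F\subseteq\{0,1\}^E$ be nonempty and closed under decreasing coordinates. For weights $c\geqslant0$, the associated *packing problem* is

$$\max\{cx \mid x\in\mathcal F\}. \tag{1}$$

Our main example is matching in a hypergraph $(V,E)$, where $\mathcal F$ is defined by $\sum_{e\ni i}x_e\leqslant1$ for $i\in V$. The hypergraph is *normal* if these inequalities and $x\geqslant0$ define an integral polytope (Lovász, 1972). Linear programming then solves (1). Bipartite graphs are normal.

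Now let the weights be revealed along a rooted *scenario tree* $\mathcal T$. Node $u$ is reached with probability $p_u>0$ and carries weights $c^u\geqslant0$. Put $w^u=p_uc^u$. The $N$ leaves are the scenarios, and the number of stages $T$ is the largest number of nodes on a root-to-leaf path. We write $P(u,\ell)$ for the path from $u$ to a leaf $\ell$ in its subtree, and $P(\ell)$ when $u$ is the root. At each node that is reached, some elements are selected irrevocably. The stochastic extension of (1) is

$$z^*=\max\Big\{\sum_{u\in\mathcal T}w^ux^u \;\Big|\; \sum_{u\in P(\ell)}x^u\in\mathcal F\ \text{ for every leaf }\ell;\ \ x^u\in\{0,1\}^E\Big\}. \tag{2}$$

Its feasible solutions are called *policies*. Let $z^{LP}\geqslant z^*$ be the optimal value when $\mathcal F$ is replaced by its convex hull and $x^u\in\{0,1\}^E$ by $x^u\geqslant0$. For a normal hypergraph this is the ordinary linear programming relaxation.

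Kong and Schaefer (2006) introduced (2) for matching in graphs with two stages. They proved $\mathcal{NP}$-hardness and obtained the factor $\frac12$ by acting in only one of the stages. Escoffier et al. (2010) proved APX-hardness and raised the factor to $N/(2N-1)$. Acting in one stage works for every polynomially solvable packing problem, and gives $1/T$ for $T$ stages. Kong and Schaefer closed by asking for a better understanding of which stochastic combinatorial problems are hard, and for ways to approximate them.

We determine, for every scenario tree, the best factor that polynomial solvability of (1) guarantees for (2). Set $\chi(\ell)=1$ for each leaf, and for each other node set

$$\chi(u)=1+\max_{I}\frac{\sum_{v\in I}\chi(v)-1}{|I|}, \tag{3}$$

where $I$ ranges over the nonempty sets of children of $u$. Let $\chi$ be the value at the root. Unless $\mathcal P=\mathcal{NP}$, the best factor is exactly $1/\chi$, and normal hypergraphs already realize the worst case. Table 1 gives some values.

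**Table 1.** Values of $\chi$ obtained from (3)

| Scenario tree | $\chi$ |
|---|---|
| A single branching node, with $N$ children | $2-1/N$ |
| Binary, every non-leaf node having a leaf as a child | $2-2^{1-N}$ |
| Complete binary | $1+\frac12\log_2N$ |
| Every node of stage $t<T$ has $b_t\geqslant 1$ children | $T-\sum_{t<T}1/b_t$ |

The closest earlier work is that of Dey et al. (2018). They bounded the gaps of sparse relaxations of packing integer programs by a fractional mixed chromatic number. For two stages they showed that the worst-case gap of the scenario-wise relaxation is exactly $2-1/N$, and they noted the connection with the algorithms above. The policies searched by our algorithm correspond to their mixed stable sets. We add the recursion (3), tightness of the gap on every scenario tree, and a hardness theorem that applies to all polynomial-time algorithms.

Our reduction uses the graph of partial answers of Feige et al. (1996) and compares several provers in pairs, as in Feige (1998). Wu et al. (2019) used a related reduction for a network design problem under several conditions. The additional requirements here are that the deterministic polytope stay integral and that the gap match (3) at every node.

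We also consider two-stage matching in bipartite graphs. Pollner et al. (2025) achieved the factor $2\sqrt2-2\approx0.828$ when every second-stage edge has a newly arrived vertex on a fixed side of the bipartition. In the model of Kong and Schaefer, we show that no constant above $\frac45$ is possible unless $\mathcal P=\mathcal{NP}$. This bound assumes the Unique Games Conjecture (Khot, 2002), a proof of which has appeared in a recent preprint (OpenAI, 2026). Our other results do not depend on it.

Section 2 proves the hardness theorem. Section 3 gives the algorithm and determines the gap of the relaxation. Section 4 treats bipartite graphs.

## 2. The complexity of multistage stochastic packing

Fix a scenario tree $\mathcal T$ with $N\geqslant2$ and rational probabilities, so that $\chi\geqslant\frac32$. Fix also $0<\varepsilon<\frac12$, and consider the following promise problem.

**Instance:** A normal hypergraph and rational weights $c^u\geqslant0$, $u\in\mathcal T$, for which either $z^*\geqslant\chi$ or $z^*\leqslant1+\varepsilon$.

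**Question:** Is $z^*\geqslant\chi$?

**Theorem 1.** *For every such $\mathcal T$ and $\varepsilon$, this problem is $\mathcal{NP}$-hard. Hence, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm for (2) on $\mathcal T$ has a constant performance guarantee greater than $1/\chi$ on all normal hypergraphs.*

We use three facts about perfect graphs.

- **(P1)** A graph is perfect if and only if neither it nor its complement has an induced odd cycle of length at least five (Chudnovsky et al., 2006).
- **(P2)** Substituting a perfect graph for a vertex of a perfect graph gives a perfect graph (Lovász, 1972). In a substitution, each new vertex inherits all neighbors of the replaced vertex.
- **(P3)** For a perfect graph, the clique inequalities and nonnegativity define an integral polytope (Lovász, 1972; Chvátal, 1975).

A *game* $\Gamma$ consists of disjoint question sets $Q_1,Q_2$, a label set $\Sigma$, and a nonempty list $D$ of constraints $(s,t,R)$ with $s\in Q_1$, $t\in Q_2$ and $R\subseteq\Sigma^2$. A labeling $L:Q_1\cup Q_2\to\Sigma$ satisfies this constraint if $(L(s),L(t))\in R$. Let $\operatorname{val}(\Gamma)$ be the largest fraction of $D$ satisfied by a labeling. For every $\delta>0$ there is a fixed $\Sigma$ for which it is $\mathcal{NP}$-hard to distinguish $\operatorname{val}(\Gamma)=1$ from $\operatorname{val}(\Gamma)\leqslant\delta$ (Arora et al., 1998; Raz, 1998).

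Given $\Gamma$ and $k\geqslant2$, we first construct a graph $B_k$. A *seed* $\tau$ specifies a constraint $\tau_{ij}=(s_{ij},t_{ij},R_{ij})$ from $D$ for every pair $1\leqslant i<j\leqslant k$. Let $\Omega$ be the set of seeds, with the uniform distribution. The *view* of index $i$ is

$$q_i(\tau)=(t_{1i},\ldots,t_{i-1,i},\,s_{i,i+1},\ldots,s_{ik}).$$

Let $\mu_i(q)$ be the probability that $q_i(\tau)=q$. We consider only views of positive probability. An *answer* $b$ for $i$ consists of a label $b(j)\in\Sigma$ for each $j\ne i$. A tuple of answers $a=(a_1,\ldots,a_k)$ is *valid* for $\tau$ if $(a_i(j),a_j(i))\in R_{ij}$ for all $i<j$.

The graph $B_k$ has a *seed vertex* $(\tau,a)$ for each seed and each valid tuple. It has a *view vertex* $(i,q,b)$ for each index, view and answer. Let $K_\tau$ be the set of seed vertices with a given $\tau$, and $K_{i,q}$ the set of view vertices with given $i,q$. The edges are as follows.

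1. Each $K_\tau$ and each $K_{i,q}$ is a clique.
2. The vertices $(\tau,a)$ and $(i,q,b)$ are adjacent if $q=q_i(\tau)$ and $b\ne a_i$.
3. Any two view vertices with different indices are adjacent.

Edges of the third kind will never restrict the policies of interest. They serve to make the deterministic problem easy.

**Lemma 1.** *The graph $B_k$ is perfect.*

**Proof.** Let $S$ be the set of seed vertices, $W_i$ the set of view vertices of index $i$, and $W=\bigcup_iW_i$. We use two observations.

(i) Each component of $B_k[S\cup W_i]$ meets at most one clique $K_{i,q}$.

(ii) Suppose that a set of vertices of an induced cycle of length at least five splits into two nonempty parts with all edges between them. Then it is a subpath with two or three vertices. Otherwise the cycle would contain a vertex of degree three or a 4-cycle.

Let $C$ be an induced cycle of $B_k$ of length at least six. If $C$ meets two of the $W_i$, then $C\cap W$ is a subpath with at most three vertices, by (ii). Otherwise $C\cap W$ is a clique or empty, by (i). In both cases $C\cap S$ contains an induced path on three vertices. This is impossible, because $S$ induces a disjoint union of cliques.

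Since the 5-cycle is its own complement, by (P1) it remains to show that every induced cycle $C$ of length at least five in $\overline{B_k}$ is even.

Suppose that $C\cap S$ is empty or is a subpath with at most three vertices. Then $C\cap W$ has at least two vertices and is connected in $\overline{B_k}$, so it lies in a single $W_i$. The complement of $C$ is connected, so (i) puts $C\cap W$ inside a single $K_{i,q}$. This set spans no edge of $\overline{B_k}$, a contradiction.

It follows from (ii), applied in $\overline{B_k}$, that $C\cap S$ lies in a single $K_\tau$ and has at least two vertices. No two of these are consecutive on $C$. Suppose that two vertices of $W$ are consecutive on $C$. They lie in different cliques of the same $W_i$, so one of them is outside $K_{i,q_i(\tau)}$. In $\overline{B_k}$, that vertex is also adjacent to all of $C\cap S$, giving it three neighbors on $C$. Thus $C$ alternates between $S$ and $W$, and is even. □

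We now construct a vertex-weighted graph $G_u$ for every node $u$, working upward from the leaves. Each vertex of $G_u$ has an *owner*, which is a node in the subtree of $u$.

If $u$ is a leaf, $G_u$ is a single vertex of weight one, owned by $u$. Otherwise let $I=\{u_1,\ldots,u_k\}$ attain the maximum in (3), so that

$$\chi(u)=\frac{k-1}{k}+\frac1k\sum_{i=1}^k\chi(u_i). \tag{4}$$

If $k=1$, put $G_u=G_{u_1}$. If $k\geqslant2$, modify $B_k$ as follows.

- Give each seed vertex the owner $u$ and the weight $(k-1)/(k|\Omega|)$.
- Substitute a copy $G(i,q,b)$ of $G_{u_i}$ for each view vertex $(i,q,b)$. Keep the owners in this copy and multiply its weights by $\mu_i(q)/k$.

Two nodes are *comparable* if they lie on a common root-to-leaf path, which includes the case that they are equal. A vertex set is *admissible* if it contains no two adjacent vertices with comparable owners. Let $\operatorname{opt}(u)$ be the largest weight of an admissible set in $G_u$, and let $N_u$ be the number of leaves in the subtree of $u$.

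**Lemma 2.** *If $\operatorname{val}(\Gamma)=1$, then $\operatorname{opt}(u)\geqslant\chi(u)$. For every game,*

$$\operatorname{opt}(u)\leqslant1+\binom{N_u}{2}\operatorname{val}(\Gamma).$$

**Proof.** We use induction. Leaves and the case $k=1$ are immediate, so let $k\geqslant2$.

Suppose that $L$ satisfies every constraint. For a view $q$ of $i$, let $b_i(q)$ be the answer obtained by applying $L$ to its entries. For each seed $\tau$, choose the vertex $(\tau,a)$ with $a_i=b_i(q_i(\tau))$ for all $i$. In each copy $G(i,q,b_i(q))$, choose an optimal admissible set. Apart from edges inside a copy, only edges of the third kind join chosen vertices, and their ends have incomparable owners. The union is therefore admissible. By (4), its weight is at least $\chi(u)$.

For the upper bound, let $X$ be admissible and put

$$\sigma=1+\max_i\binom{N_{u_i}}2\operatorname{val}(\Gamma).$$

Call $\tau$ *used* if $X$ meets $K_\tau$, which it can do in only one vertex. Call $(i,q)$ *used* if $X$ meets some copy $G(i,q,b)$. In that case let $\beta_i(q)$ be one such $b$, and otherwise choose $\beta_i(q)$ arbitrarily.

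Fix $(i,q)$ and consider the part of $X$ in $\bigcup_bG(i,q,b)$. Different copies are completely joined, so any two of these vertices with comparable owners lie in the same copy. The natural projection to $G_{u_i}$ is thus injective on this part, and its image is admissible. By induction, the part has weight at most $\sigma\mu_i(q)/k$.

Let $n(\tau)$ be the number of indices $i$ for which $(i,q_i(\tau))$ is used. Summing the preceding bounds, the weight of $X$ is at most

$$\mathbb E_\tau\left[\frac{k-1}{k}\,\mathbf 1\{\tau\text{ is used}\}+\frac{\sigma\,n(\tau)}{k}\right]. \tag{5}$$

The expression in brackets is always at most $\sigma+1$. Since $\sigma\geqslant1$, it is at most $\sigma$ unless $\tau$ is used and $n(\tau)\geqslant2$.

Suppose that $(\tau,a)\in X$ and that $(i,q_i(\tau))$ and $(j,q_j(\tau))$ are used, where $i<j$. The node $u$ is comparable with every owner. Edges of the second kind therefore force $\beta_i(q_i(\tau))=a_i$ and $\beta_j(q_j(\tau))=a_j$. Hence

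$$\big(\beta_i(q_i(\tau))(j),\ \beta_j(q_j(\tau))(i)\big)\in R_{ij}.$$

Once all coordinates of $\tau$ other than $\tau_{ij}$ are fixed, the first label depends only on $s_{ij}$ and the second only on $t_{ij}$. They define a labeling of $\Gamma$, so the displayed event has probability at most $\operatorname{val}(\Gamma)$.

A union bound shows that (5) is at most $\sigma+\binom k2\operatorname{val}(\Gamma)$. Counting pairs of leaves gives $\binom{N_{u_i}}2+\binom k2\leqslant\binom{N_u}2$ for each $i$, which completes the induction. □

**Proof of Theorem 1.** Take $\delta=\varepsilon/N^2$, and let $G$ be the graph constructed at the root. It is perfect by Lemma 1 and (P2). Because $\mathcal T$ and $\Sigma$ are fixed, it has polynomial size. The clique number of $B_k$ is at most $|\Sigma|^{k(k-1)}+k|\Sigma|^{k-1}$. The clique number of $G$ is therefore bounded by a constant, and all its cliques can be listed in polynomial time.

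Form a hypergraph whose vertices are the nonempty cliques of $G$. For each vertex $e$ of $G$, include the hyperedge consisting of the cliques that contain $e$. Its matchings are the stable sets of $G$, and it is normal by (P3). Let $w^u_e$ be the weight of $e$ if $u$ owns $e$, and zero otherwise. Put $c^u=w^u/p_u$.

Selections of weight zero can be removed from a policy. The remaining policies correspond exactly to admissible sets, with the same value. By Lemma 2, $\operatorname{val}(\Gamma)=1$ gives $z^*\geqslant\chi$, while $\operatorname{val}(\Gamma)\leqslant\delta$ gives $z^*\leqslant1+\varepsilon$. An algorithm with a constant guarantee above $1/\chi$ would distinguish these cases for small enough $\varepsilon$. □

### 2.1. Example of the reduction

Let the tree consist of a root and two leaves, so that $k=2$ and $\chi=\frac32$. Take questions and labels in $\{0,1\}$, and for each pair $(s,t)$ impose

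$$L(s)+L(t)\equiv st\pmod 2,$$

where $s$ and $t$ belong to separate copies of $\{0,1\}$. The root owns eight seed vertices of weight $\frac18$. Each leaf owns four view vertices of weight $\frac14$.

An admissible set that uses all four views defines a labeling and collects weight one from the leaves. It can also contain one seed vertex for each satisfied constraint. The four equations sum to $0\equiv1$, and the zero labeling satisfies three of them, so the best such set has weight $\frac{11}8$. A set that omits a view has weight at most $\frac34+\frac12$. Thus $z^*=\frac{11}8$. If every right-hand side is changed to zero, the game is satisfiable and $z^*=\frac32$.

## 3. A factor $1/\chi$ approximation algorithm

The tree is now part of the input. Suppose that (1) has a polynomial-time algorithm with performance guarantee $\alpha\in(0,1]$ for all nonnegative weights.

**Definition 1.** Let $\ell$ be a leaf in the subtree of $u$. Run the algorithm for (1) with weights $\bar w_e=\max_{v\in P(u,\ell)}w^v_e$. Select each returned element at one node attaining its maximum, and select nothing else. The result is a *myopic solution for $(u,\ell)$*.

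At each node, the algorithm either commits to one scenario or waits to see which child occurs.

**Algorithm 1**

> INPUT: An instance of (2).
>
> For each node $u$, taking children before parents:
>
> 1. Compute a myopic solution for $(u,\ell)$ for every leaf $\ell$ in the subtree of $u$.
> 2. If $u$ is not a leaf, form the sum of the policies stored at its children.
> 3. Store at $u$ the best policy found in steps 1 and 2, and let $\hat z_u$ be its value.
>
> OUTPUT: The policy stored at the root and its value $\hat z$.

**Theorem 2.** *Algorithm 1 makes at most $TN$ calls to the algorithm for (1) and returns a policy with*

$$\hat z\geqslant\frac\alpha\chi\,z^{LP}\geqslant\frac\alpha\chi\,z^*.$$

*In particular, if (1) is polynomially solvable, then (2) has a polynomial-time factor $1/\chi$ approximation algorithm.*

**Proof.** Under a myopic solution, each scenario receives a subset of one feasible set, so the solution is feasible. The policy stored at a node selects nothing outside its subtree. Each scenario enters at most one child of $u$, so the sum in step 2 is also feasible. There are at most $TN$ pairs $(u,\ell)$.

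Let $x$ be optimal for the relaxation, and put $z_v=w^vx^v$. Let $Z_u$ be the sum of $z_v$ over the subtree of $u$, and define

$$H_u=\max_\ell\sum_{v\in P(u,\ell)}z_v,\qquad A_u=\hat z_u/\alpha.$$

With $\bar w$ as in Definition 1,

$$\sum_{v\in P(u,\ell)}z_v\leqslant\bar w\sum_{v\in P(\ell)}x^v\leqslant\max_{y\in\mathcal F}\bar wy.$$

Steps 1 and 2 therefore give

$$H_u\leqslant A_u,\qquad\sum_{v\text{ child of }u}A_v\leqslant A_u. \tag{6}$$

We prove by induction that

$$Z_u\leqslant H_u+(\chi(u)-1)A_u. \tag{7}$$

For a leaf, $Z_u=H_u$. Otherwise put $\lambda=\chi(u)-1\geqslant0$, and let $t_v=\max\{0,\chi(v)-\lambda\}$ for each child $v$. Applying (3) to the set of children with $t_v>0$, if it is nonempty, shows that $\sum_vt_v\leqslant1$. By induction and (6),

$$Z_v\leqslant H_v+(\chi(v)-1)A_v\leqslant t_vH_v+(\chi(v)-t_v)A_v\leqslant t_vH_v+\lambda A_v.$$

Consequently,

$$Z_u=z_u+\sum_vZ_v\leqslant z_u+\max_vH_v+\lambda A_u=H_u+\lambda A_u.$$

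This proves (7). At the root, (6) and (7) yield $z^{LP}\leqslant\chi\hat z/\alpha$. □

**Corollary 1.** *Suppose that (1) is polynomially solvable.*

*(a) Algorithm 1 has guarantee $1/(1+\frac12\log_2N)$, for any number of stages.*

*(b) If every node has at most $b$ children, it has guarantee $1/(T-(T-1)/b)$.*

*Unless $\mathcal P=\mathcal{NP}$, these guarantees are best possible for normal hypergraphs: in (a) for every power of two $N\geqslant2$, and in (b) for all $T,b\geqslant2$.*

**Proof.** By (4), $\chi(u)$ exceeds the largest value at a child by at most $1-1/b$. This gives (b). For (a), induction and concavity of the logarithm give

$$\chi(u)\leqslant\Big(1-\frac1k\Big)+1+\frac12\log_2\frac{N_u}k\leqslant1+\frac12\log_2N_u,$$

since $1-1/k\leqslant\frac12\log_2k$ for every positive integer $k$. Complete binary and complete $b$-ary trees attain the two bounds, so Theorem 1 gives the last statement. □

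### 3.1. A tight example for the relaxation

A point of $\operatorname{conv}\mathcal F$ is the mean of a random feasible set, whose elements can be distributed at random among the nodes of a path. The relaxed constraints for a leaf therefore describe the convex hull of that scenario's solutions. Thus $z^{LP}$ is also the Lagrangian bound of scenario decomposition (Carøe and Schultz, 1999). The next result uses no complexity assumption.

**Theorem 3.** *For every scenario tree, the supremum of $z^{LP}/z^*$ over instances of (2) with $z^*>0$ is exactly $\chi$. The supremum is the same for normal hypergraphs.*

**Proof.** Theorem 2 gives the upper bound. For the lower bound, take a prime $r$ and use the well-known analogue of the game in Section 2.1: questions and labels lie in $\mathbb F_r$, and every pair $(s,t)$ has the constraint $L(s)+L(t)=st$.

If all four constraints on $\{s,s'\}\times\{t,t'\}$ hold, then $(s-s')(t-t')=0$. The satisfied pairs thus form a bipartite graph without a 4-cycle. Counting pairs of neighbors shows that its average degree $d$ satisfies $d(d-1)\leqslant r-1$. Hence $\operatorname{val}(\Gamma)\leqslant2/\sqrt r$, and the construction of Section 2 gives $z^*\leqslant1+N^2/\sqrt r$.

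Define a vector $\xi$ on the vertices of $G_u$ recursively. It is one at a leaf and is unchanged when $k=1$. When $k\geqslant2$, give each seed vertex the value $r^{-\binom k2}$, and on each copy $G(i,q,b)$ use $r^{-(k-1)}$ times the vector for $G_{u_i}$. Each seed has $r^{\binom k2}$ valid tuples, and each view has $r^{k-1}$ answers. By (4), $\xi$ has weight $\chi(u)$.

We claim that, for each leaf $\ell$ in the subtree of $u$, the restriction of $\xi$ to vertices owned by $P(u,\ell)$ is the mean of a random stable set. For leaves and $k=1$ this is immediate by induction. Let $k\geqslant2$. If $\ell$ lies in the subtree of no $u_i$, choose a uniform vertex in each $K_\tau$. If it lies in the subtree of $u_i$, proceed as follows.

1. For each view $q$ of $i$, choose a uniform answer $b(q)$, and take the random stable set given by induction in $G(i,q,b(q))$.
2. For each seed $\tau$, choose $(\tau,a)$ uniformly subject to $a_i=b(q_i(\tau))$.

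The resulting set is stable. Every answer for $i$ extends to the same number of valid tuples, so the vertex chosen in $K_\tau$ is uniform. This proves the claim.

Assigning each coordinate of $\xi$ to its owner is therefore feasible for the relaxation, and $z^{LP}\geqslant\chi$. Let $r\to\infty$. □

## 4. Results for bipartite graphs

Theorem 1 describes the worst polynomially solvable problems, and a particular problem may allow a better factor. We now consider two-stage matching in bipartite graphs, with the scenarios given as part of the input.

**Theorem 4.** *(a) There is a polynomial-time factor $\frac45$ approximation algorithm for two-stage stochastic bipartite matching when, in each scenario, the edges of positive second-stage weight are pairwise disjoint.*

*(b) Under the Unique Games Conjecture, any constant factor greater than $\frac45$ is $\mathcal{NP}$-hard to achieve, even when each scenario has only one edge of positive second-stage weight.*

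**Proof of (a).** Let $c$ be the first-stage weights, $\bar d_{ij}$ the expected second-stage weight of edge $ij$, and $z_0=\sum_{ij}\bar d_{ij}$. Selecting nothing in the first stage achieves $z_0$. For a fractional matching $x$, put

$$a_i=1-\sum_{e\ni i}x_e,\qquad\Phi(x)=cx+\sum_{ij\in E}\bar d_{ij}a_ia_j.$$

If $x$ is integral, $\Phi(x)$ is its value with optimal recourse. Take $x$ from an optimal solution of the relaxation. Since $\min\{a_i,a_j\}\leqslant a_ia_j+\frac14$, we have $z^{LP}\leqslant\Phi(x)+z_0/4$.

Apply pipage rounding (Ageev and Sviridenko, 2004). Choose a cycle of fractional edges or, if there is none, a maximal path of them. Alternately add and subtract a real number $\gamma$ along it. On a cycle no $a_i$ changes. On a path only the values at the two ends change. Ends on the same side of the bipartition do not occur together in a product, and ends on opposite sides change by the same amount. Thus $\Phi$ is convex in $\gamma$.

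Moving to the better end of the feasible interval makes another edge integral and does not decrease $\Phi$. Repeating gives a matching of value $z_1\geqslant z^{LP}-z_0/4$. Hence

$$\max\{z_0,z_1\}\geqslant\tfrac15z_0+\tfrac45z_1\geqslant\tfrac45z^{LP}.\qquad\square$$

For (b) we follow the long code scheme of Khot et al. (2007), using the first-stage matching constraints to control the encoded functions. A *unique game* has labels $1,\ldots,m$ and constraints $(s,t,\pi)$ requiring $L(t)=\pi(L(s))$, where $\pi$ is a permutation. The conjecture states that, for each small $\eta>0$, there is an $m$ for which distinguishing value at least $1-\eta$ from value at most $\eta$ is $\mathcal{NP}$-hard.

We need some standard notation (O'Donnell, 2014). Give $Y=\{-1,1\}^m$ the uniform distribution, and let $y^{(i)}$ be $y$ with coordinate $i$ flipped. For $0<\rho<1$, a *$\rho$-noisy copy* $y'$ of $y$ flips each coordinate independently with probability $(1-\rho)/2$. Define

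$$U_\rho g(y)=\mathbb E\,g(y'),\qquad D_ig(y)=\tfrac12\big(g(y)-g(y^{(i)})\big),$$

$$\operatorname{Inf}_i(g)=\|U_{\sqrt\rho}D_ig\|_2^2=\sum_{J\ni i}\rho^{|J|}\hat g(J)^2.$$

The operator $U_\rho$ is positive semidefinite, and $\operatorname{Inf}_i$ is convex. If $0\leqslant g\leqslant1$, then $\operatorname{Inf}_i(g)\leqslant1$ and $\sum_i\operatorname{Inf}_i(g)\leqslant K:=1/(1-\rho)$. The hypercontractive inequality states that $\|U_{\sqrt\rho}g\|_\kappa\leqslant\|g\|_2$ for all real $g$, where $\kappa=1+1/\rho>2$.

**Proof of (b).** Fix $\varepsilon>0$ and a rational $\rho\in(0,1)$. Given a unique game, draw questions $s$ and $t$ according to their distributions in a uniform constraint, and let $\nu(t)$ be the probability of $t$. Define $y^\pi$ by $(y^\pi)_{\pi(i)}=y_i$.

For each $t\in Q_2$ and $h\in\{1,2\}$, create an *outer* vertex $(t,h,y)$ for every $y\in Y$. Create an *inner* vertex $[t,h,y]$ for every $y$ with an even number of negative coordinates. Join $[t,h,y]$ to the outer vertices with the same $t,h$ whose points differ from $y$ in at most one coordinate. These edges have first-stage weight $\frac32\nu(t)2^{-m}$.

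To generate a scenario, draw $s$ and then two independent uniform constraints $(s,t,\pi)$ and $(s,t',\pi')$ containing it. Draw a uniform $y$ and a $\rho$-noisy copy $y'$. Give second-stage weight two to the edge joining $(t,1,y^\pi)$ and $(t',2,(y')^{\pi'})$. All unspecified weights are zero.

The instance has polynomial size for fixed $m$. It is bipartite, with one side consisting of the outer vertices with $h=1$ and the inner vertices with $h=2$.

Suppose that $L$ satisfies at least a $1-\eta$ fraction of the constraints. Match $[t,h,y]$ to the outer vertex at whichever of $y$ and $y^{(L(t))}$ has coordinate $L(t)$ equal to $-1$. This is a matching of weight $\frac32$. The scenario edge is available whenever both constraints are satisfied and $y_{L(s)}=y'_{L(s)}=1$. Thus

$$z^*\geqslant\frac32+(1-2\eta)\frac{1+\rho}2. \tag{8}$$

Conversely, consider any first-stage matching, with its edges of weight zero removed. Let $f_{t,h}(y)$ indicate that $(t,h,y)$ is matched. Let $F_{s,h}(y)$ be the average of $f_{t,h}(y^\pi)$ over the constraints containing $s$. With optimal recourse, the value of the matching is

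$$\mathbb E_s\Big[\tfrac32(\mathbb EF_{s,1}+\mathbb EF_{s,2})+2\langle1-F_{s,1},U_\rho(1-F_{s,2})\rangle\Big]\leqslant2+\mathbb E_s\big[\Lambda(F_{s,1})+\Lambda(F_{s,2})\big], \tag{9}$$

where $\Lambda(F)=\langle F,U_\rho F\rangle-\frac12\mathbb EF$. The inequality holds because $U_\rho$ is positive semidefinite.

Let $g\geqslant0$ be any function on $Y$, and put $M(y)=\max_i|D_ig(y)|$. If an inner vertex at $y$ is matched to an outer vertex at $\tilde y$, then

$$g(\tilde y)\leqslant g(y)+2M(y)\leqslant\tfrac12\big(g(y)+g(y^{(1)})\big)+3M(y).$$

The pairs $\{y,y^{(1)}\}$, over the points $y$ of inner vertices, partition $Y$. Summing gives, for each $f=f_{t,h}$,

$$\langle f,g\rangle\leqslant\tfrac12\mathbb Eg+3\,\mathbb E\max_i|D_ig|\qquad\text{for all }g\geqslant0. \tag{10}$$

Property (10) is preserved by permuting coordinates and by averaging, so it holds for each $F=F_{s,h}$. Take $g=U_\rho F$. Hypercontractivity gives $\|D_ig\|_\kappa\leqslant\operatorname{Inf}_i(F)^{1/2}$, and therefore

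$$\Lambda(F)\leqslant3\Big(\sum_i\operatorname{Inf}_i(F)^{\kappa/2}\Big)^{1/\kappa}\leqslant3\Big(K\max_i\operatorname{Inf}_i(F)^{\kappa/2-1}\Big)^{1/\kappa}.$$

Hence there is a $\theta>0$, depending only on $\varepsilon$ and $\rho$, such that $\Lambda(F)>\varepsilon$ implies $\operatorname{Inf}_i(F)\geqslant\theta$ for some $i$.

Suppose that the value in (9) exceeds $2+4\varepsilon$. Since $\Lambda\leqslant1$, for one choice of $h$ we have $\Lambda(F_{s,h})>\varepsilon$ with probability at least $\varepsilon$ over $s$. Give each such $s$ a label $L(s)$ of influence at least $\theta$. By convexity, at least a $\theta/2$ fraction of the constraints $(s,t,\pi)$ containing $s$ satisfy

$$\operatorname{Inf}_{\pi(L(s))}(f_{t,h})\geqslant\theta/2.$$

Each $f_{t,h}$ has at most $2K/\theta$ coordinates of influence at least $\theta/2$. Choose $L(t)$ uniformly among them, and assign any remaining labels arbitrarily. The expected fraction of satisfied constraints is at least $\varepsilon\theta^2/(4K)$.

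Thus, for $\eta<\varepsilon\theta^2/(4K)$, a game of value at most $\eta$ gives $z^*\leqslant2+4\varepsilon$. The ratio of this bound to (8) can be made arbitrarily close to $\frac45$ by taking $\rho$ close to one, then $\varepsilon$ small, and then $\eta$ small. □

## 5. Conclusions

Unless $\mathcal P=\mathcal{NP}$, the recursion (3) gives the exact worst-case loss in approximability caused by a scenario tree. Even an explicit integral formulation of the deterministic problem does not improve the guarantee. In this generality, the two-stage factors $\frac12$ and $N/(2N-1)$ are optimal, while the loss over any number of stages is at most logarithmic in the number of scenarios.

Thresholds for narrower classes remain to be found. For bipartite matching with unrestricted scenarios we have proved only the upper bound $\frac45$. We also do not know whether Theorem 1 holds when the deterministic constraint matrix is required to be totally unimodular.
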